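# A note on the exact order of the collective eigenvalue error of a Wishart matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the expected largest difference between the ordered eigenvalues of a Gaussian sample covariance matrix and those of the true covariance. The upper and lower bounds match for every covariance, dimension and sample size. The main term is Lawley's bias formula, minimized over nearby spectra.

## 1 Main result

Let $S=\sum_{k=1}^n\xi_k\xi_k^\top\sim\mathcal W_d(n,C)$, where the $\xi_k\sim\mathcal N_d(0,C)$ are independent. Write $\lambda_1\ge\dots\ge\lambda_d$ and $\hat\lambda_1\ge\dots\ge\hat\lambda_d$ for the eigenvalues of $C$ and $\hat C=S/n$, and let
$$\Delta=\max_\ell|\hat\lambda_\ell-\lambda_\ell| .$$
Building on Gittens and Tropp (2011), Zhu (2012) proved a *collective eigenvalue bound*: with probability at least $1-2d\exp\{-\theta\}$,
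$$\Delta\le\Big(\sqrt{\tfrac{2\theta(r+1)}n}+\tfrac{2\theta r}n\Big)\lambda_1,\qquad r=\operatorname{tr}(C)/\lambda_1. \tag{1}$$
We find how far this bound can be improved for each individual $C$.

**Notation:** We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Kb$ for an absolute constant $K$, and $a\asymp b$ if this holds in both directions. The spectral, Frobenius and Schatten norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. For a vector $y$ with distinct entries, let
$$F_i(y)=\sum_{j\ne i}\frac{y_iy_j}{y_i-y_j},\qquad H_i(y)=\sum_{j\ne i}\frac1{y_i-y_j}. \tag{2}$$
Define
$$\sigma=\max_\ell\lambda_\ell\sqrt{\frac{\log(\ell+1)}n},\quad \tau=\frac{\operatorname{tr}C}n,\quad \mathcal L=\inf_{y_1>\dots>y_d>0}\Big\{\|y-\lambda\|_\infty+\frac{\|F(y)\|_\infty}n\Big\}. \tag{3}$$

**Theorem 1.** *For all $n,d\ge1$ and every nonzero covariance $C$, if $S\sim\mathcal W_d(n,C)$, then*
$$\mathbb E\Delta\asymp\sigma+\tau+\mathcal L. \tag{4}$$
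*Moreover, there is an absolute constant $K$ such that, for $\theta\ge1$ and $t_\theta=\sigma+\tau+\mathcal L+\lambda_1(\sqrt{\theta/n}+\theta/n)$,*
$$\Pr\{\Delta\ge Kt_\theta\}\le\exp\{-\theta\}, \tag{5}$$
$$\Pr\{\Delta\ge t_\theta/K\}\ge\exp\{-K\theta\}. \tag{6}$$

**Corollary 2.** *Let $2\le d\le n$, and define $\lambda_j$ by $\int_{\lambda_j}^2p=(j-\frac12)/d$, where $p$ is one of the following densities on $[1,2]$. Then*
$$\mathbb E\Delta\asymp\sqrt{\frac{\log d}n}+\begin{cases}(d/n)^{1/(2-\alpha)},&p(u)=\alpha(2-u)^{\alpha-1},\ 0<\alpha<1,\\ (d/n)\log(2n/d),&p(u)=1,\\ d/n,&p(u)=6(u-1)(2-u).\end{cases}$$
*In the first case the constants depend on $\alpha$.*

**Remark 1.** Eq. (1) comes from Weyl's inequality $\Delta\le\|\hat C-C\|$. Koltchinskii and Lounici (2017) showed that $\mathbb E\|\hat C-C\|\asymp\lambda_1(\sqrt{r/n}+r/n)$, and Han (2022) found the sharp leading constants. In all cases of Corollary 2, this route gives $\sqrt{d/n}$, as does the gap-free relative bound of Barzilai and Shamir (2024). The true error can be the square of this. All these examples have $r\asymp d$ and condition number at most 2, so the orders of these two parameters do not determine the order of $\Delta$.

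**Remark 2.** For a fixed $C$ with simple spectrum, $F_\ell(\lambda)/n$ is the leading bias of $\hat\lambda_\ell$ as $n\to\infty$ (Lawley, 1956). The closest non-asymptotic result we know is that of Wahl (2019). It gives matching bounds for one eigenvalue, under a separation condition and when the signed sum in (2) is comparable to the sum of its absolute values. Dinh, Le and Ho (2026) treat a separated leading block of bounded size. Local laws (Knowles and Yin, 2017) place the sample eigenvalues near Marchenko–Pastur quantiles under regularity assumptions. Theorem 1 needs no separation or regularity, and it keeps the cancellation in (2). We do not compute its constants.

**Remark 3.** The quantity $\mathcal L$ is a nonlinear $K$-functional. The lower bound $\mathbb E\Delta\gtrsim\mathcal L$ holds at each single $n$, and is analogous to the strong converse inequalities of Ditzian and Ivanov (1993) for linear approximation processes.

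## 2 Proof

Lemmas 1–4 give the upper bound, and Lemmas 5–11 give the lower bound.

Take $C=\operatorname{diag}(\lambda)$ and $S=C^{1/2}ZZ^\top C^{1/2}$, where $Z$ is a standard Gaussian $d\times n$ matrix with rows $Z_j$. We use three standard facts. Chevet's inequality and Gaussian concentration give
$$(\mathbb E\|AZB\|^2)^{1/2}\lesssim\|A\|\|B\|_F+\|A\|_F\|B\|. \tag{7}$$
By Stirling's formula, the density $f_n$ of $\chi^2_n/n$ satisfies
$$f_n(1+s)\gtrsim\sqrt n\exp\{-n\min(s,s^2)\},\qquad s\ge0. \tag{8}$$
If $V$ is a 1-Lipschitz function of $\hat C$ in Frobenius norm, the chain rule gives
$$|\nabla_ZV|^2\le4\lambda_1\hat\lambda_1/n. \tag{9}$$

**Lemma 1.**

*(a) $\mathbb E\Delta\gtrsim\tau+\lambda_1/\sqrt n$.*

*(b) For $\theta\ge1$, $\|\Delta\|_{L^\theta}\asymp\mathbb E\Delta+\lambda_1(\sqrt{\theta/n}+\theta/n)$.*

*(c) If $C'$ is another diagonal covariance with nonincreasing entries, with error $\Delta'$, then $|\mathbb E\Delta-\mathbb E\Delta'|\lesssim\|C-C'\|+\operatorname{tr}|C-C'|/n$.*

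*Proof.* Testing $Z^\top CZ/n$ on $Z_1/|Z_1|$ gives $\hat\lambda_1\ge\lambda_1|Z_1|^2/n$ and $\mathbb E\hat\lambda_1\ge\lambda_1+\tau-\lambda_1/n$. With (8), this proves (a) and the lower bound in (b).

The Maurey–Pisier inequality $\|V-\mathbb EV\|_{L^\theta}\lesssim\sqrt\theta\,\||\nabla V|\|_{L^\theta}$ and (9) give
$$\|\Delta\|_{L^\theta}\le\mathbb E\Delta+K\sqrt{\theta/n}\,\big(\lambda_1+\sqrt{\lambda_1\|\Delta\|_{L^\theta}}\big),$$
which implies the upper bound in (b). Part (c) follows from Weyl's inequality for $Z^\top CZ/n$ and $Z^\top C'Z/n$, together with (7). ∎

By (a), errors of order $\tau$ cost nothing, so we can pass to a Gaussian model. Let $\Gamma$ be a $d\times d$ GOE matrix, with variance 1 off the diagonal and 2 on it.

**Lemma 2.** *Let $Y=C+n^{-1/2}C^{1/2}\Gamma C^{1/2}$. There is a coupling with $\mathbb E\|\hat C-Y\|\lesssim\sigma+\tau$.*

*Proof.* Let $P$ project onto the first $\min(d,n)$ coordinates. Bartlett's decomposition gives
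$$ZZ^\top/n=P+(L+L^\top)/\sqrt n+LL^\top/n .$$
Here $L=LP$ is lower triangular with independent entries. In its nonzero columns, $L_{ij}\sim\mathcal N(0,1)$ for $i>j$, and $L_{ii}\sim\chi_{n-i+1}-\sqrt n$. Thus $|\mathbb EL_{ii}|\le i/\sqrt n$, and $L_{ii}-\mathbb EL_{ii}$ is 1-subgaussian.

Let $\Gamma$ agree with $L+L^\top$, except on the diagonal and on the block $i,j>n$, which we fill independently. There are three errors.

- The rows $2^k\le i<2^{k+1}$ of $L$ form a matrix with at most $2^{k+1}$ nonzero columns, whose expected squared norm is $O(2^k)$. Hence $\mathbb E\|C^{1/2}L\|^2/n\lesssim\sum_k2^k\lambda_{2^k}/n\lesssim\tau$.
- A union bound and $i\lambda_i\le n\tau$ give $\mathbb E\max_{i\le\min(d,n)}\lambda_i|2L_{ii}-\Gamma_{ii}|/\sqrt n\lesssim\sigma+\tau$.
- If $d>n$, the last block contributes $O(\lambda_{n+1}+\sqrt{\lambda_{n+1}\tau})=O(\tau)$, by (7). ∎

The next lemma uses the well-known monotonicity of the drift of Dyson Brownian motion; see Bourgade et al. (2016) and Bertucci et al. (2021).

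**Lemma 3.** *Let $a,b\in\mathbb R^d$ be strictly decreasing, with $\|H(b)\|_\infty\le M$. Let $X_1\ge\dots\ge X_d$ be the eigenvalues of $\operatorname{diag}(a)+\sqrt t\,\Gamma$, and let $\gamma\sim\mathcal N(0,1)$. For $w\ge0$ and either sign,*
$$\mathbb E\sum_i\big(\pm(X_i-b_i)-tM-w\big)_+\le\sum_i\mathbb E\big(\pm(a_i-b_i)+\sqrt{2t}\,\gamma-w\big)_+ .$$

*Proof.* By reflection it suffices to take the plus sign. Run a symmetric matrix Brownian motion from $\operatorname{diag}(a)$. Its eigenvalues never collide and satisfy $dX_i=\sqrt2\,dB_i+H_i(X)\,ds$ (Anderson et al., 2010, Theorem 4.3.2).

Put $v_i=X_i(s)-b_i-sM$ and $\phi_s(v)=\mathbb E(v+\sqrt{2(t-s)}\,\gamma-w)_+$. Then $\phi_s$ is convex, $0\le\phi_s'\le1$, and $\partial_s\phi_s+\phi_s''=0$. The drift of $\sum_i\phi_s(v_i)$ is at most
$$\sum_i\phi_s'(v_i)\big(H_i(X)-H_i(b)\big)=-\sum_{i<j}\frac{(\phi_s'(v_i)-\phi_s'(v_j))(v_i-v_j)}{(X_i-X_j)(b_i-b_j)}\le0 .$$
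Compare the expectations at $s=0$ and as $s\uparrow t$. ∎

**Lemma 4.** $\mathbb E\Delta\lesssim\sigma+\tau+\mathcal L$.

*Proof.* Fix $y$ as in (3), and put $\delta=\sigma+\tau+\|y-\lambda\|_\infty+\|F(y)\|_\infty/n$. Since $F_1(y)\ge\sum_{j\ge2}y_j$, we have $\sum_jy_j\lesssim n\delta$. Also $y_\ell\sqrt{\log(\ell+1)/n}\lesssim\delta$: use $y_\ell\le\lambda_\ell+\delta$ for $\ell\le n$, and $\ell y_\ell\lesssim n\delta$ for $\ell>n$. By Lemma 1(c), after enlarging $\delta$ by a constant factor, we may assume that $\lambda=y$ and $\sigma,\tau,\|F(\lambda)\|_\infty/n\le\delta$.

Let $\mu_\ell$ be the ordered eigenvalues of $Y$, and let $u=s\delta$ with $s\ge8$. For $x>0$, the matrix $Y-x$ is congruent to $\operatorname{diag}(a)+n^{-1/2}\Gamma$, where $a_i=1-x/\lambda_i$. Moreover $H_i(a)=F_i(\lambda)/x$.

Take $x=\lambda_\ell+3u$, $b_i=1-(x-u)/\lambda_i$, $t=1/n$ and $tM=\delta/(x-u)\le u/\lambda_\ell$. If $\mu_\ell>x$, then $X_\ell>0$ by the law of inertia, so $X_\ell-b_\ell-tM>u/\lambda_\ell$. Lemma 3 with $w=u/(2\lambda_\ell)$ gives
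$$\Pr\{\mu_\ell>x\}\le\frac{\sqrt{2/n}}w\sum_i\exp\Big\{-\frac n4\Big(\frac u{\lambda_i}+w\Big)^2\Big\}\le(\ell+1)^{-s^2/16},$$
because $nu^2/\lambda_i^2\ge s^2\log(i+1)$.

If $\lambda_\ell>8u$, take instead $x=\lambda_\ell-4u$ and $b_i=1-(x+u)/\lambda_i$. Now $b_\ell=3u/\lambda_\ell$ and $tM\le2u/\lambda_\ell$, and the minus sign gives the same bound for $\Pr\{\mu_\ell<x\}$.

Summing over $\ell$ and integrating over $s$, we get $\mathbb E\max_\ell|(\mu_\ell)_+-\lambda_\ell|\lesssim\delta$. Since $|\hat\lambda_\ell-(\mu_\ell)_+|\le\|\hat C-Y\|$, Lemma 2 finishes the proof. ∎

We turn to the lower bound. In Lemmas 5–8, 10 and 11 we assume
$$d\le n,\qquad\lambda_d\ge1,\qquad\mathbb E\Delta\lesssim1. \tag{N}$$
By Lemma 1, $\tau\lesssim1$, $\lambda_1\lesssim\sqrt n$ and $\mathbb E\Delta^6\lesssim1$. Fix an absolute $K_0$ with $\Pr\{\Delta\le K_0\}\ge0.9$. We must show that $\mathcal L\lesssim1$ and $\sigma\lesssim1$. The plan is to bound a continuous version of $F$ for the mean sample spectrum, and then take its quantiles as $y$.

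For $z=x+\mathrm i\eta$ with $\eta>0$, put $q_j=\lambda_j/|z-\lambda_j|$ and
$$g_0(z)=\frac1n\sum_j\frac{z\lambda_j}{z-\lambda_j},\qquad\Lambda_0(z)=\frac1n\sum_j\log\Big(1-\frac{\lambda_j}z\Big),\qquad\kappa(z)=\frac1n\sum_jq_j^2 .$$
Define $\hat q_j$ in the same way from $\hat\lambda_j$. Let $g,\Lambda,\hat\kappa$ be the expectations of the three sums with $\hat\lambda_j$ in place of $\lambda_j$. Then
$$\operatorname{Im}g_0=-\eta\kappa,\qquad|g_0'|\le\kappa,\qquad\Lambda_0'=g_0/z^2,\qquad|g_0|\le\tau|z|/\eta,$$
and the same relations hold for $g,\Lambda,\hat\kappa$. Write $\kappa_+=\kappa+1/|z|$.

**Lemma 5.** *We have*
$$\frac1n\sum_jq_j\lesssim\kappa_+,\qquad|g_0|^2\lesssim|z|\kappa_+. \tag{10}$$
*If $\eta\ge1$, then*
$$u/|z-u|\le(1+\Delta)^2q_j\quad\text{for $u$ between $\lambda_j$ and $\hat\lambda_j$}, \tag{11}$$
$$|g-g_0|\lesssim\kappa_+,\qquad|z|^2|\operatorname{Im}(\Lambda-\Lambda_0)|\lesssim\eta\kappa_+. \tag{12}$$

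*Proof.* The indices with $\lambda_j\le|z|/2$ contribute $O(1/|z|)$ to $\frac1n\sum q_j$. There are $O(n/|z|)$ other indices, and each has $q_j\ge1/3$. Their contribution is $O(\kappa)$, and also $O(\sqrt{\kappa/|z|})$ by Cauchy–Schwarz. This gives (10). Eq. (11) follows from $\lambda_j\ge1$ and $\eta\ge1$.

Since $\mathbb E\operatorname{tr}\hat C=\operatorname{tr}C$, we may add a linear function to each summand in (12). With $q=u/|z-u|$,
$$\Big|\partial_u\Big(\frac{zu}{z-u}-u\Big)\Big|\le2q+q^2,\qquad\Big|\partial_u\operatorname{Im}\Big(\log\big(1-\tfrac uz\big)+\tfrac uz\Big)\Big|\le\frac{\eta(2q+q^2)}{|z|^2}.$$
Integrate from $\lambda_j$ to $\hat\lambda_j$, and use (10) and (11). ∎

Next we derive the Marchenko–Pastur equation with a remainder. The method, Gaussian integration by parts with the Poincaré inequality, is standard (Pastur and Shcherbina, 2011).

**Lemma 6.** *Suppose that $\psi=g(z)/z$ satisfies $|\psi|\le1/2$, and put $\omega=\omega(z)=z/(1+\psi)$. Then $\operatorname{Im}\omega\ge\eta$, and the remainder $e=z-\omega-g_0(\omega)$ satisfies*
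$$|e|\lesssim\frac{1+\eta^{-2}}{n\operatorname{Im}\omega}\,\mathbb E\sum_j(\hat q_j+\hat q_j^2)\qquad\text{if }|z|\le2\lambda_1, \tag{13}$$
$$|e|\lesssim\frac{|z|}{n^2}\sum_j(\eta^{-2}q_j+q_j^2+q_j^3)\qquad\text{if }\eta\ge1,\ |\omega-z|\le\eta/2, \tag{14}$$
$$\kappa(\omega)\le1+|e|/\operatorname{Im}\omega. \tag{15}$$

*Proof.* With $\hat\lambda_j=0$ for $j>d$, we have $1/\omega=\frac1n\mathbb E\sum_{j\le n}(z-\hat\lambda_j)^{-1}$. Jensen's inequality gives $|\omega|^{-2}\le-\operatorname{Im}(1/\omega)/\eta$, that is, $\operatorname{Im}\omega\ge\eta$. Taking imaginary parts in the definition of $e$ gives (15).

Let $R=(z-\hat C)^{-1}$, $Q=\hat CR=zR-I$ and $\Pi=C(\omega-C)^{-1}$. Integration by parts in the $\xi_k$ gives
$$\mathbb EQ=C\,\mathbb E\big[(1+\tfrac1n\operatorname{tr}Q)R+\tfrac1nRQ\big].$$
Multiply by $z$, use $\psi=\frac1n\mathbb E\operatorname{tr}Q$, solve for $\mathbb EQ$ and take the trace:
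$$e=\frac{\omega}{n^2(1+\psi)}\Big[\mathbb E\operatorname{tr}\Pi(Q+Q^2)+\mathbb E\big((\operatorname{tr}Q-n\psi)\operatorname{tr}\Pi Q\big)\Big].$$

The singular values of $Q$ are $\hat q_j$, and those of $R\hat C^{1/2}$ are at most $\sqrt{\hat q_j/\eta}$. For diagonal $B$, the Poincaré inequality gives
$$\operatorname{Var}(\operatorname{tr}BQ)\le\frac{4\lambda_1}n\mathbb E\|(I+Q)BR\hat C^{1/2}\|_F^2\le\frac{8\lambda_1\|B\|^2}{n\eta}\,\mathbb E\sum_j(\hat q_j+\hat q_j^3).$$
Here we used $\|QBR\hat C^{1/2}\|_F\le\|Q\|_{S_3}\|B\|\|R\hat C^{1/2}\|_{S_6}$. Since $\|\Pi\|\le\lambda_1/\operatorname{Im}\omega$ and $\lambda_1^2\lesssim n$,
$$|e|\lesssim\frac{|z|}{n^2}\Big[\mathbb E|\operatorname{tr}\Pi(Q+Q^2)|+\frac{\mathbb E\sum_j(\hat q_j+\hat q_j^3)}{\eta\operatorname{Im}\omega}\Big].$$

For (13), use the bound on $\|\Pi\|$, together with $\hat q_j\le|z|/\eta$ and $|z|\lesssim\sqrt n$. For (14), use $|\Pi_{jj}|\le2q_j$, Eq. (11), and
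$$|\operatorname{tr}\Pi(Q+Q^2)|\le\|\Pi\|_F\|Q\|_F+\|\Pi\|_{S_3}\|Q\|_{S_3}^2.\qquad∎$$

Fix a large absolute constant $\eta_0$, and let
$$\Omega=\{z:\ \operatorname{Im}z\ge\eta_0,\ \kappa(z)\le2\}.$$
For $\eta\ge\eta_0$ we have $|g|,|g_0|\le|z|/2$, so $|g|^2/|z|\lesssim\kappa_+$ by Lemma 5. As $z-\omega=g/(1+\psi)$,
$$\omega=z-g_0(z)+O(\kappa_+),\qquad\operatorname{Im}\omega\ge\eta(1+\kappa)/2. \tag{16}$$
If also $|z|\le2\lambda_1$, then (13) gives $|e|\lesssim\kappa_+/(\eta(1+\kappa))$. For $\eta_0$ large enough, it follows that
$$|e|\le1,\qquad\omega\in\Omega,\qquad g_0(\omega)=g_0(z)+O(\kappa_+). \tag{17}$$

The following lemma is the main step.

**Lemma 7.** $|\operatorname{Re}g_0|\lesssim1$ *on $\Omega$.*

*Proof.* Let $M=\sup_\Omega|\operatorname{Re}g_0|$, which is finite. Fix a small absolute $\epsilon>0$, and suppose that $M$ exceeds a large constant depending on $\epsilon$. The implied constants below do not depend on $\epsilon$ or $M$.

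Wherever $|g_0|\ge M/2$, Eq. (10) gives $|z|\kappa\ge1$, so $\kappa_+\le2\kappa$. At such points $|z|\le2\lambda_1$, since otherwise $|g_0|\le2\tau$.

*Step 1: we move away from the real axis.* Choose $z_1\in\Omega$ with $|\operatorname{Re}g_0(z_1)|\ge3M/4$, and put $z_{k+1}=\omega(z_k)$. While $|g_0(z_k)|\ge M/2$, Eqs. (16) and (17) give $z_{k+1}\in\Omega$ and
$$1+\frac{\kappa(z_k)}2\le\frac{\operatorname{Im}z_{k+1}}{\operatorname{Im}z_k}\le4,\qquad|g_0(z_{k+1})-g_0(z_k)|\lesssim\kappa(z_k)\lesssim\log\frac{\operatorname{Im}z_{k+1}}{\operatorname{Im}z_k}.$$
Stop when $\operatorname{Im}z_k$ first reaches $(4M/\epsilon)\operatorname{Im}z_1$. Up to that time, the total change of $g_0$ is $O(\log(16M/\epsilon))$, which is at most $M/4$. So the condition $|g_0(z_k)|\ge M/2$ persists. The process stops because $\kappa(z_k)\ge1/(2\lambda_1)$.

Since $|g_0(z_1)|\le M+2\operatorname{Im}z_1$, the final point $z=x+\mathrm i\eta$ and $\gamma=g_0(z)$ satisfy
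$$|\operatorname{Re}\gamma|\ge M/2,\qquad|\gamma|\le\epsilon\eta,\qquad\kappa=\kappa(z)\le\epsilon .$$

*Step 2: we integrate the equation.* Put $\Xi=\Lambda-\Lambda_0\circ\omega-\psi+\log(1+\psi)$. Direct differentiation gives $\Xi'=e\,\omega'/\omega^2$, and $\Xi$ vanishes at $x+\mathrm i\infty$.

On the ray $\zeta=x+\mathrm iy$, $y\ge\eta$, we have $\kappa(\zeta)\le\epsilon$ and hence $|g_0(\zeta)|\le\epsilon y$. So $|\omega(\zeta)-\zeta|\le y/2$ by (16). Also $|\omega'(\zeta)|\lesssim1$, because $\omega=\zeta^2/(\zeta+g)$ and $|g'|\le\hat\kappa\lesssim1$. Integrating (14) along the ray gives
$$|\Xi(z)|\lesssim\frac1{|z|n^2}\sum_j\lambda_j\big(q_j(z)+q_j(z)^2\big)\lesssim\frac{\lambda_1\kappa}{|z|n}\lesssim\frac\kappa{|z|^2}.$$

*Step 3: we take imaginary parts.* By (16), $z-\omega=\gamma+O(\kappa)$, so $|z-\omega|\le2|\gamma|\le2\epsilon\eta$. On the disc $|\zeta-z|\le\eta/2$ we have $\kappa(\zeta)\le4\kappa$, so this disc lies in $\Omega$. Let $\gamma_1$ be the average of $g_0$ over the segment $[z,\omega]$. The bound $|g_0'|\le4\kappa$ and the gradient estimate for the harmonic function $\operatorname{Re}g_0$ give
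$$|\gamma_1-\gamma|\le8\epsilon\eta\kappa,\qquad|\operatorname{Re}(\gamma_1-\gamma)|\lesssim\epsilon M. \tag{18}$$

By (10), $|\gamma|^2/|z|\lesssim\kappa$. Using $\Lambda_0'=g_0/z^2$ and $g=\gamma+O(\kappa)$, we obtain
$$z^2\big(\Lambda_0(\omega)-\Lambda_0(z)\big)=-\gamma\gamma_1+O(\eta\kappa),\qquad z^2\big(\psi-\log(1+\psi)\big)=\gamma^2/2+O(\eta\kappa).$$
Add these to $z^2\Xi(z)$ and multiply by $\bar z/z=1+O(\eta/|z|)$:
$$|z|^2(\Lambda-\Lambda_0)(z)=\gamma^2/2-\gamma\gamma_1+O(\eta\kappa).$$
By (12), and since $\operatorname{Im}\gamma=-\eta\kappa$, the imaginary part reads
$$\eta\kappa\operatorname{Re}\gamma_1-\operatorname{Re}\gamma\cdot\operatorname{Im}(\gamma_1-\gamma)=O(\eta\kappa).$$
With (18), this gives $M/2\le|\operatorname{Re}\gamma|\lesssim1+\epsilon M$, which is impossible for small $\epsilon$ and large $M$. ∎

**Lemma 8.** $|\operatorname{Re}g(z)|\lesssim1+\eta^{-7}$ *for all $\eta>0$.*

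*Proof.* First let $\eta\ge\eta_0$. If $|z|>2\lambda_1$, then $\kappa\le1$ and $|g|\lesssim1$ by (12). Otherwise (10) and (17) give $|z-\omega|^2\lesssim|\omega|$, so
$$g=(z-\omega)+(z-\omega)^2/\omega=g_0(\omega)+O(1).$$
In both cases $|\operatorname{Re}g|\lesssim1$, by Lemma 7, and $|g|\lesssim\sqrt{|z|}$.

Now let $\eta<\eta_0$ and $\beta=\hat\kappa(x+\mathrm i\eta_0)$. For $y\le\eta_0$ we have $\beta\le\hat\kappa(x+\mathrm iy)\lesssim\beta/y^2$. Integrating $g'$ gives $|g(z)|\lesssim1+\beta/\eta$. This suffices if $\beta\le K_1\eta^{-6}$, where $K_1$ is a large absolute constant.

Otherwise, the first paragraph applied at $x+\mathrm i\eta_0$ gives $\beta^2\lesssim|z|\le2\lambda_1$. Hence $|\psi|\le1/2$ and $z-\omega=g+O(\eta^{-2})$. It follows that $\operatorname{Im}\omega\ge\eta\beta/2\ge K_1\eta^{-5}/2$. Eq. (13), with $\hat q_j\le1+\hat q_j^2$, gives $|e|\lesssim\eta^{-5}$. So $\omega\in\Omega$ by (15), and $g=g_0(\omega)+O(\eta^{-5})$. Apply Lemma 7. ∎

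The next lemma passes from a measure to its quantiles. It is deterministic and does not use (N). Estimate (19) is a classical fact about smooth functions in the sense of Zygmund (1945).

**Lemma 9.** *Let $\nu$ be a nonatomic, compactly supported measure on $\mathbb R$ of mass $d$. Suppose that $G(z)=\int(z-u)^{-1}d\nu(u)$ satisfies $|\operatorname{Re}G|\le M$ in the upper half-plane. If $\nu((a_i,\infty))=i-\frac12$ for $i=1,\dots,d$, then $\|H(a)\|_\infty\lesssim M$.*

*Proof.* Assume $d\ge2$ and fix $i$. By scaling and translation, take $M=1$ and $a_i=0$. Let $N$ be the distribution function of $\nu$, normalized by $N(0)=0$. Relabel the points $a_j$ as $u_k$, where $N(u_k)=k$.

The gradient estimate gives $|G'(z)|\lesssim1/\eta$. Put $\rho(x,h)=-\operatorname{Im}G(x+\mathrm ih)/\pi$. Integrate $G$ from $x$ to $x+u$ along three sides of a rectangle of height $h$, and take imaginary parts. This gives
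$$N(x+u)-N(x)=u\rho(x,h)+O(h)\qquad\text{for }|u|\le2h. \tag{19}$$
In particular $|N(u)+N(-u)|\lesssim|u|$. The bound on $G'$ also gives $|\rho(x,h)-\rho(0,h)|\lesssim\log(2+|x|/h)$.

Now take $h=\min_{k\ne0}|u_k|$. Integration by parts gives $\operatorname{Re}G(\mathrm ih)=\int N(u)\frac{h^2-u^2}{(h^2+u^2)^2}du$. Therefore
$$\Big|\int_{|u|>h}\frac{N(u)}{u^2}du\Big|\lesssim1+\int_0^\infty\frac{h^2|N(u)+N(-u)|}{(u+h)^4}du\lesssim1 .$$
Let $N_0(u)$ count the nonzero $u_k$ between $0$ and $u$, with the sign of $u$. Then $H_i(a)=-\int_{|u|>h}N_0(u)u^{-2}du$. So it suffices to bound $\int_{|u|>h}s(u)u^{-2}du$, where $s=N-N_0-\frac12\operatorname{sgn}$ satisfies $|s|\le\frac12$. This is immediate unless $h$ is below a small absolute constant.

For small $h$, Eq. (19) gives $\rho(0,h)=1/h+O(1)$. Apply (19) successively at $u_0,u_1,\dots$. For $0\le k\le1/h$, we find that $u_{k+1}$ exists and
$$l_k:=u_{k+1}-u_k=h\big(1+O(h\log(k+2))\big).$$
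On $[u_k,u_{k+1}]$, the function $N$ is within $O(h)$ of its linear interpolant. Thus for $1\le k\le1/h$, integrating by parts,
$$\int_{u_k}^{u_{k+1}}\frac{s(u)}{u^2}du=-\int_0^1\frac{t(1-t)l_k^2}{(u_k+tl_k)^3}dt+O(k^{-2})=-\frac1h\int_0^1\frac{t(1-t)}{(k+t)^3}dt+O(k^{-2}).$$
The interval $[u_{-k-1},u_{-k}]$ gives the opposite main term, and the errors are summable.

What remains lies either in $\{|u|\ge1/2\}$ or in intervals of length $O(h^2)$ adjacent to $\pm h$. Both parts contribute $O(1)$. ∎

**Lemma 10.** $\mathcal L\lesssim1$.

*Proof.* Let $V^2=\sum_j(|\hat\lambda_j-\lambda_j|-K_0)_+^2$ with $V\ge0$. By the Hoffman–Wielandt inequality, (9) applies to $V$, so $\operatorname{Var}V\lesssim1$. Since $\Pr\{V=0\}\ge0.9$, we get $\mathbb EV^2\lesssim1$. Thus for some absolute $K$,
$$\sum_j\Pr\{|\hat\lambda_j-\lambda_j|>K\}<1/2 .$$

Let $\nu=\mathbb E\sum_j\delta_{\hat\lambda_j}$ and $\nu^*=\nu*k$, where $k$ is a fixed smooth probability density supported in $[1,2]$. Choose $y_i$ with $\nu^*((y_i,\infty))=i-\frac12$. The last display gives $|y_i-\lambda_i|\le K+2$.

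With $m(z)=\frac1n\int(z-u)^{-1}d\nu(u)$, we have
$$g^*(z):=\frac1n\int\frac{zu}{z-u}d\nu^*(u)=\int k(s)\Big[g(z-s)+\frac{sd}n+2s\psi(z-s)+s^2m(z-s)\Big]ds .$$
Here $|\psi|,|m|\lesssim1/\eta$. So, by Lemma 8, $U=\operatorname{Re}g^*$ is a sum of harmonic functions of size $O(1+\eta^{-7})$, each convolved in $x$ with a fixed smooth compactly supported function. Hence $\partial_\eta^8U=\partial_x^8U=O(1+\eta^{-7})$. Taylor's formula from height 1 shows that $|U|\lesssim1$ on the whole half-plane.

The image of $\nu^*$ under $u\mapsto-1/u$ has Cauchy transform satisfying $G(-1/z)=ng^*(z)$. Apply Lemma 9 with $a_i=-1/y_i$. Since $H_i(a)=F_i(y)$, we get $\|F(y)\|_\infty\lesssim n$. ∎

**Lemma 11.** $\sigma\lesssim1$.

*Proof.* Fix a large absolute constant $D$, and then a constant $B$ large in terms of $D$. The implied constants below depend on neither. Suppose that $\lambda_m^2\log(m+1)\ge Bn$ for some $m$. Since $\lambda_1^2\lesssim n$ and $m\lambda_m\lesssim n$,
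$$\log(m+1)\gtrsim B,\qquad\lambda_m\gtrsim m/\log(m+1).$$
We show that the spectrum has many gaps, and that a sample eigenvalue enters one of them.

*Step 1: $\kappa$ is small in a gap.* Let $t(x)=\min_j|x-\lambda_j|$, and suppose that $t=t(x)\ge D$. By Lemma 8, $|g'|\lesssim1/\eta$ for $\eta\ge2$, so $|g(x+\mathrm it)-g(x+\mathrm it/4)|\lesssim1$. The same difference for $g_0$ is at least
$$t\kappa(x+\mathrm it)-\tfrac t4\kappa(x+\mathrm it/4)\ge t\kappa(x)/4 .$$
By (12), $t\kappa(x)\lesssim1+\kappa(x)$. Hence $\kappa(x)\lesssim1/t(x)$.

*Step 2: the set $U=\{x>\lambda_m/2:t(x)>D\}$ has at least $m^{1/4}$ components.* Suppose not. Then $\lambda_1,\dots,\lambda_m$ contain a run of $T=\lceil\sqrt m\rceil$ consecutive eigenvalues with spacings at most $2D$. Let $x_0$ be the largest of them.

Put $f(z)=-g(z+\mathrm i)$ and $v=\operatorname{Im}f=(\eta+1)\hat\kappa(z+\mathrm i)$. Restricting the expectation in $\hat\kappa$ to $\{\Delta\le K_0\}$ gives $v\gtrsim\lambda_m^2/(nD^2)$, both at $x_0+\mathrm iT$ and on $(\lambda_m/2,\infty)\setminus U$. So $v\ge4v_0$ at these points, where
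$$v_0=cB/(D^2\log(m+1))$$
and $c>0$ is absolute. Since $v(x+\mathrm iT)\to0$ as $x\to\infty$, there is $x_1\ge x_0$ with $v(x_1+\mathrm iT)=v_0$.

Let $\Phi(w)=\cosh(\operatorname{Re}w/v_0)\sin(\operatorname{Im}w/v_0)$ for $0<\operatorname{Im}w<\pi v_0$, and let $\Phi=0$ above this strip. This function is subharmonic in the upper half-plane. By Lemma 8, $|\operatorname{Re}f|\le K$, so $\Phi\circ f$ is bounded and subharmonic. With $P$ the Poisson kernel at $x_1+\mathrm iT$,
$$\sin1\le\frac{\exp\{K/v_0\}}{v_0}\Big(\int_UPv\,dx+\int_{-\infty}^{\lambda_m/2}Pv\,dx\Big). \tag{20}$$
The prefactor is at most $m^{1/10}$ for large $B$.

By (11), $v(x)\lesssim\kappa(x+\mathrm i)$. By Step 1 and Cauchy–Schwarz, the first integral is $O(\sqrt{m^{1/4}/T})=O(m^{-1/8})$. The second is at most a constant times
$$\frac Tn\sum_j\int_{-\infty}^{\lambda_m/2}\frac{\lambda_j^2\,dx}{(\lambda_m-x)^2((x-\lambda_j)^2+1)}\lesssim\frac Tn\sum_j\frac{\lambda_j}{\lambda_m}\lesssim\frac{\log(m+1)}{\sqrt m}.$$
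As $m$ is large, this contradicts (20).

*Step 3: a sample eigenvalue enters a gap.* All components of $U$ but at most one have a left endpoint $\lambda_j+D$, with distinct indices $j$ and $\lambda_j\ge\lambda_m/4$. The entries $\hat C_{jj}=\lambda_j|Z_j|^2/n$ are independent. By (8),
$$\Pr\{|\hat C_{jj}-\lambda_j-D|\le1\}\gtrsim(m+1)^{-16(D+1)^2/B}.$$
So with probability at least $0.9$, this event occurs for one of these indices. Let $j$ be the first, and put $z=\lambda_j+D+\mathrm i\eta_0$. By Step 1, $\kappa(z)\le1$, so $|g_0(z)|\lesssim1$ by Lemma 7.

Let $A=Z^\top CZ/n$ and $A'=A-\lambda_jZ_jZ_j^\top/n$. Put $Q=A(z-A)^{-1}$, $Q'=A'(z-A')^{-1}$ and $u=Z_j/|Z_j|$. The Schur complement formula gives
$$1/\big[(z-\hat C)^{-1}\big]_{jj}=z-\hat C_{jj}-\hat C_{jj}\,u^\top Q'u. \tag{21}$$
The index $j$ depends only on the row norms. Given these and the other rows, $u$ is uniform on the sphere. By Chebyshev's inequality, $|u^\top Q'u-\operatorname{tr}Q'/n|\lesssim\|Q'\|_F/n$ with conditional probability at least $0.9$.

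With positive probability, these events hold together with $\Delta\le K_0$. In that case (11) gives $\|Q\|_F^2\lesssim n$ and
$$\Big|\frac zn\operatorname{tr}Q-g_0(z)\Big|\lesssim\frac1n\sum_k(1+q_k)^2\lesssim1 .$$
Also $Q-Q'$ has rank at most one and norm $O(|z|)$, and $\hat C_{jj}\le2|z|\lesssim\sqrt n$. So the right side of (21) is $O(1)$.

The left side has modulus at least $D-K_0$, because $z$ is at least that far from the spectrum of $\hat C$. This is a contradiction for large $D$. ∎

We can now prove the two main statements.

*Proof of Theorem 1.* Lemma 4 is the upper bound in (4). For the lower bound, rescale so that $\mathbb E\Delta=1$. Then $\tau\lesssim1$ by Lemma 1(a).

Let $C'=\operatorname{diag}(\lambda_j+1:j\le\min(d,n))$. Lemma 1(c), with $C'$ padded by zeros, shows that $C'$ satisfies (N). So Lemmas 10 and 11 give $\mathcal L(C')+\sigma(C')\lesssim1$.

For $\ell>n$ we have $\lambda_\ell\le\tau$ and $\lambda_\ell\sqrt{\log(\ell+1)/n}\le\ell\lambda_\ell/n\le\tau$. Hence $\sigma\lesssim1$. Extend a near-minimizer $y$ for $C'$ by $y_\ell=\epsilon/\ell$ for $n<\ell\le d$. As $\epsilon\to0$, the old coordinates of $F(y)$ tend to their previous values and the new ones tend to zero. Hence $\mathcal L\lesssim1$, which proves (4).

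By (4) and Lemma 1(b), $\|\Delta\|_{L^\theta}\asymp t_\theta\asymp t_{2\theta}$. Markov's inequality for $\Delta^\theta$ gives (5), and the Paley–Zygmund inequality gives (6). ∎

*Proof of Corollary 2.* Here $\sigma\asymp\sqrt{\log d/n}$ and $\tau\asymp d/n$. We use the identity $F_i(y)=y_i^2H_i(y)-(d-1)y_i$.

In the third case $p$ is Lipschitz on $\mathbb R$, so its Cauchy transform is bounded. Lemma 9 with $y=\lambda$ gives $\mathcal L\lesssim d/n$, and (4) gives the result.

In the other two cases $p(u)=\alpha(2-u)^{\alpha-1}$ with $0<\alpha\le1$. For $0<\delta\le1$, put
$$I(\delta)=\int_0^1\frac{\alpha s^{\alpha-1}}{s+\delta}ds\asymp\begin{cases}\delta^{\alpha-1},&\alpha<1,\\ \log(2/\delta),&\alpha=1.\end{cases}$$

For the upper bound, convolve $p$ with $\delta^{-1}k(\cdot/\delta)$, where $k$ is as in Lemma 10. This moves the quantiles by at most $2\delta$. The kernel has Cauchy transform $O(1/(|z|+\delta))$, so by rearrangement the convolution has Cauchy transform $O(I(\delta))$. Lemma 9 gives $\mathcal L\lesssim\delta+dI(\delta)/n$. Take $\delta=(d/n)^{1/(2-\alpha)}$.

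For the lower bound, let $\delta=2(\sigma+\tau+\mathcal L)$, so that $1/\delta\lesssim n\delta$. We may assume $\delta\le1/2$. Choose $y$ with $\|y-\lambda\|_\infty\le\delta$ and $F_1(y)\le n\delta$. Since $y_j\ge1/2$ and $y_1-y_j\le(j/d)^{1/\alpha}+2\delta$,
$$n\delta\gtrsim\frac1\delta+F_1(y)\gtrsim\sum_{j=0}^d\frac1{(j/d)^{1/\alpha}+\delta}\ge dI(\delta).$$
Solving for $\delta$ gives the stated rates. ∎
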